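\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumerate,amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\thermal}[1]{\left\langle#1\right\rangle}
\newcommand{\wick}[1]{{:}#1{:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Replica symmetric marginals under limited independence:\\
a threshold inside the high-temperature phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
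We ask how much independence among the couplings of the Sherrington-Kirkpatrick model is needed for its spin marginals to be replica symmetric. We work in a small nonzero external field, with standardised couplings that can be matched to independent Gaussians with vanishing average squared error. When the critical inverse temperature is normalised to $1$, the answer changes at an explicit value $\beta_*\approx0.782$. For $\beta<\beta_*$, it suffices that any $A\log N$ couplings are independent standard Gaussians, for a large constant $A$. For $\beta_*<\beta<1$, the amount of independence required is of order $N$: replica symmetry holds if any $5N$ couplings are independent standard Gaussians, and can fail if this is only true of any $cN$. The counterexample comes from a construction of separate interest. For every $\varepsilon>0$, we build a random symmetric matrix in which any $c(\varepsilon)N$ entries have exactly their GOE joint law, and which, with probability at least $1-\varepsilon$, has a Boolean vector of Rayleigh quotient at least $2-\varepsilon$.
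\end{abstract}

\section{Introduction}\label{sec:intro}

At high temperature, a spin of a mean-field spin glass behaves as an isolated spin in a Gaussian random field. For the Sherrington-Kirkpatrick (SK) model with Gaussian couplings this is classical \cite{Tal}. Replica symmetry is now known up to the de Almeida-Thouless line \cite{Lop}, and overlap concentration at the optimal rate is known strictly inside it \cite{KN}. In our normalisation, this region contains every inverse temperature $\beta<1$.

Mordecki, Rahman and S\'aenz \cite{MRS} recently revisited the convergence of the marginals, for $\beta<1/2$ and external field $h\neq0$, through a cavity-contiguity argument. Their concentration step uses the disorder through a bound on its operator norm and a Poincar\'e inequality, and they suggest that the strategy should tolerate changes in the law of the couplings. For independent couplings, universality of the free energy is well established \cite{CH}. Message passing algorithms are universal over some strongly dependent ensembles as well \cite{DLS,WZF}.

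Here we study how far this robustness can go when independence itself is weakened. We call the disorder $k$-wise Gaussian if any $k$ of the roughly $N^2/2$ standardised couplings are independent standard Gaussians. Once $k\gg\log N$, the operator norm is at most $2+o(1)$, and polynomial statistics of bounded degree have their Gaussian moments of every fixed order. One might therefore expect replica-symmetric marginals for all $\beta<1$.

We show that this is false, even for $k$ proportional to $N$. There is an explicit $\beta_*\approx0.782$ such that, for each $\beta\in(\beta_*,1)$, some $cN$-wise Gaussian disorder has the wrong marginals in every sufficiently small nonzero field. This disorder is also close to the Gaussian one in the transport sense: the average squared error per standardised coupling tends to zero. Among disorders that are close in this sense, and for small nonzero fields, the example is optimal in two respects. Below $\beta_*$, a large multiple of $\log N$ is enough independence, and for every $\beta<1$ so is $k=5N$. In the range $\beta<1/2$ of \cite{MRS}, the logarithmic condition suffices, within the same class, for all $h\neq0$.

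The closest earlier work is that of Bandeira, Kunisky and Wein \cite{BKW}. They hide a Boolean vector near the top eigenspace of a GOE matrix and use a low-degree likelihood ratio bound as evidence that it is hard to detect. We start from their idea, in the ``planted affine planes'' form used by Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR} to prove sum-of-squares lower bounds at degree $N^{\delta}$. Kunisky \cite{Kun} applied quiet planting to the free energy of general Ising models. These works concern computational indistinguishability, and do not provide a law that agrees exactly with the Gaussian one on small sets of entries. Our construction gives exact agreement on all sets of $cN$ entries, which is the largest possible order.

Correcting a law with small low-degree coefficients to an exactly $k$-wise independent one is an idea from \cite{AGM,OZ}. See \cite{NR} for a related perturbation of planted clique, and \cite{AN,Mao} for $k$-wise independent graphs with atypical global structure. The correction of \cite{OZ} loses a factor exponential in $k$, so a polynomially small low-degree error only gives $k$ of order $\log N$. The main new ingredient here is a high-moment estimate for the low-degree likelihood ratio, Lemma \ref{lem:moments}, which allows $k$ of order $N$.

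Our positive results have some limitations. They give no rate of convergence, they need the transport assumption, and for $\beta\geq1/2$ they need a small field. We do not claim that the order $\log N$ is necessary below $\beta_*$.

\paragraph{Organisation of the paper.} Section \ref{sec:strategy} defines the class of disorders and explains the origin of $\beta_*$. Section \ref{sec:example} states and proves the results. The moment estimate is proved in Appendix \ref{app:moments}, and a variational formula for the free energy in Appendix \ref{app:tap}.

\section{Replica-symmetric marginals and limited independence}\label{sec:strategy}

This section contains the basic definitions and an informal account of the argument. Given a random array $z=(z_{ij})_{1\leq i\leq j\leq N}$, let $J$ be the symmetric matrix with
\[
J_{ij}=z_{ij}/\sqrt N\quad(i<j),\qquad J_{ii}=\sqrt{2/N}\,z_{ii}.
\]
We identify $J$ with $z$, and note that $\|J\|_F^2=2|z|^2/N$. We write $\Q$ for the law under which the $z_{ij}$ are independent standard Gaussians, that is, the GOE.

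\begin{definition}
A law for $J$ is \emph{$k$-wise Gaussian} if any collection of at most $k$ of the $z_{ij}$ consists of independent standard Gaussians. Given $k=k(N)$, a sequence of laws is a \emph{$k$-admissible disorder} if, for large $N$, it is $k$-wise Gaussian and $J$ can be coupled with a GOE matrix $W$ so that
\begin{equation}\label{eq:transport}
\E\|J-W\|_F^2=o(N).
\end{equation}
\end{definition}

Under a $k$-wise Gaussian law, every polynomial of degree at most $k$ in $J$ has its Gaussian expectation.

Condition \eqref{eq:transport} permits perturbations of low rank, which can create new states. However, it preserves the free energy of the fluctuations inside each state. We will see that for $\beta<1$ the free energy is therefore the maximum of the usual TAP functional. Let
\[
I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{j\geq1}\frac{t^{2j}}{2j(2j-1)}.
\]
If $\|J\|_\op\leq2$, the TAP free energy per spin of a state with self-overlap $r$ exceeds that of the paramagnetic state, in zero field, by at most
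\[
g_\beta(r):=\beta r-\frac{\beta^2}4r(2-r)-I(\sqrt r).
\]
The function $g_\beta(r)/r$ extends continuously to $r\in[0,1]$ and is strictly increasing in $\beta\in[0,1]$. Its maximum over $r$ is negative at $\beta=0$ and positive at $\beta=1$.

\begin{definition}
$\beta_*$ is the unique $\beta\in(0,1)$ for which $\max_{r\in[0,1]}g_\beta(r)/r=0$.
\end{definition}

Numerically, $\beta_*\approx0.782$, with the maximum at $r\approx0.56$. The proofs do not use these values.

Below $\beta_*$, the operator norm alone excludes all competitors of the replica-symmetric state. Above $\beta_*$, a competitor appears if some $x\in\{-1,1\}^N$ has $x^\top Jx\approx2N$, since the state with magnetisation $\sqrt r\,x$ then attains the bound $g_\beta(r)$. The main task is thus to plant such an $x$ without changing the law of any $cN$ couplings.

We do this in three steps. We first plant $x$ near the top eigenspace. We then show that polynomials of degree $cN$ cannot distinguish the planted density, up to an exponentially small error, from a function that is \emph{uniformly} close to $1$. This function can be subtracted at little cost in positivity. Finally, we pass each coupling through a finite alphabet, where the remaining error can be removed exactly by duality.

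\section{Example: Sherrington-Kirkpatrick model with dependent couplings}\label{sec:example}

\subsection{Setting and notation}

Fix $0<\beta<1$. For $y\in\R^N$, let
\[
\cZ_J(y)=\sum_{\sigma\in\{-1,1\}^N}\exp\Big\{\frac\beta2\sigma^\top J\sigma+y\cdot\sigma\Big\}.
\]
We write $\thermal{\cdot}$ for the Gibbs average at $y=h\mathbf 1$, $\proba_{N,i}(\cdot\mid J)$ for the marginal of $\sigma_i$, and $Q_{12}=\sigma^{(1)}\cdot\sigma^{(2)}/N$ for the overlap of two replicas. Our $\beta$ is twice that of \cite{MRS}.

For a standard Gaussian $Z$, let $q$ be the unique solution of $q=\E\tanh^2(h+\beta\sqrt qZ)$. Since $|\tanh t|\leq|t|$,
\begin{equation}\label{eq:qsmall}
q\leq h^2/(1-\beta^2).
\end{equation}
Let $\mu_Z$ be the law on $\{-1,1\}$ with mean $\tanh(h+\beta\sqrt qZ)$. We normalise total variation as in \cite{MRS}, so the distance between two laws on $\{-1,1\}$ is the distance between their means.

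\begin{definition}
A disorder has \emph{replica-symmetric marginals} at $(\beta,h)$ if $\E\thermal{(Q_{12}-q)^2}\to0$ and, for an independent uniform site $i_0$, one can couple $Z$ with $(J,i_0)$ so that
\[
\E\|\proba_{N,i_0}(\cdot\mid J)-\mu_Z\|_{\rm TV}^2\longrightarrow0.
\]
\end{definition}

The last condition says that $\thermal{\sigma_{i_0}}$ converges in law to $\tanh(h+\beta\sqrt qZ)$. If the disorder is invariant under permutations of the sites, $i_0$ may be fixed.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm. The abbreviation w.h.p.\ means with probability tending to one, and random error terms $o(\cdot)$ are understood in probability.

\subsection{Planted disorder and the TAP free energy}

Our first result is the construction of the disorder.

\begin{theorem}\label{thm:plant}
For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all large $N$, there is a $cN$-wise Gaussian law $\proba$ with $d\proba/d\Q\leq e^{CN}$ and
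\[
\proba\Big(\max_{x\in\{-1,1\}^N}x^\top Jx\geq(2-\varepsilon)N\Big)\geq1-\varepsilon.
\]
The law $\proba$ is invariant under conjugation by signed permutation matrices.
\end{theorem}

Talagrand's transport inequality \cite{T2} bounds the squared Wasserstein distance to a standard Gaussian measure by twice the relative entropy. Hence $J\sim\proba$ can be coupled with a GOE matrix so that
\begin{equation}\label{eq:bounded}
\E\|J-W\|_F^2\leq4C.
\end{equation}
In particular, this disorder is $cN$-admissible.

\begin{remark}
The order $N$ in Theorem \ref{thm:plant} is optimal, with no assumption on the density. Under a $2N$-wise Gaussian law, Markov's inequality with an even moment of order about $1.7^2N/2$ gives $\proba(x^\top Jx\geq1.7N)=O(e^{-1.7^2N/4})=o(2^{-N})$ for each $x$.
\end{remark}

To pass from the disorder to the Gibbs measure, define for $m\in[-1,1]^N$
\[
\Omega(m)=\sum_{i=1}^N\big(\log2-I(m_i)\big)+\frac{\beta^2}{4N}(N-|m|^2)^2,\qquad
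\cT(m)=\frac\beta2m^\top Jm+\Omega(m).
\]

\begin{proposition}\label{prop:tap}
Assume that $\beta<1$, that \eqref{eq:transport} holds, and that $\|J\|_\op\leq3$ w.h.p. Then, for every $B>0$,
\[
\sup_{|y|\leq B\sqrt N}\Big|\log\cZ_J(y)-\max_{m\in[-1,1]^N}\{\cT(m)+y\cdot m\}\Big|=o(N).
\]
\end{proposition}

The proof is given in Appendix \ref{app:tap}. The assumption on the norm is supplied by the trace method.

\begin{lemma}\label{lem:norm}
For every $\varepsilon>0$ there is $A>0$ such that, under any $A\log N$-wise Gaussian laws, $\|J\|_\op\leq2+\varepsilon$ w.h.p.\ and $\E\|J\|_\op^2=O(1)$.
\end{lemma}
\begin{proof}
Let $p$ be the largest even integer not exceeding $A\log N$. By Gaussian concentration of the GOE norm, for large $N$,
\[
\E\|J\|_\op^p\leq\E\Tr J^p=\E\Tr W^p\leq N(2+\varepsilon/2)^p.
\]
The two claims follow from Markov's and Jensen's inequalities.
\end{proof}

We record two bounds on $\cT$. Since $r\mapsto I(\sqrt r)$ is convex, $\|J\|_\op\leq2+\varepsilon$ implies
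\begin{equation}\label{eq:upper}
\cT(m)-\cT(0)\leq N\big(g_\beta(r)+\varepsilon r\big),\qquad r=|m|^2/N.
\end{equation}
Conversely, if $x\in\{-1,1\}^N$ and $x^\top Jx\geq(2-\varepsilon)N$, then
\begin{equation}\label{eq:lower}
\cT(\sqrt r\,x)-\cT(0)\geq N\big(g_\beta(r)-\varepsilon/2\big),\qquad r\in[0,1].
\end{equation}
Here $\cT(0)=N(\log2+\beta^2/4)$.

\subsection{Convergence and non-convergence of marginals}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\beta<1$. There are constants $c,A,h_0>0$, depending only on $\beta$, with the following properties.
\begin{enumerate}[(a)]
\item If $\beta>\beta_*$, there is a $cN$-admissible disorder, invariant under permutations of the sites, such that for every $0<|h|\leq h_0$,
\[
\liminf_{N\to\infty}\E\thermal{\sigma_1}^2\geq q+c.
\]
Consequently, $\liminf_N\E\|\proba_{N,1}(\cdot\mid J)-\mu_Z\|_{\rm TV}^2\geq c^2/4$ for all couplings of $Z$ with $J$.
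\item If $\beta<\beta_*$, every $A\log N$-admissible disorder has replica-symmetric marginals for $0<|h|\leq h_0$. If $\beta<1/2$, this holds for all $h\neq0$.
\item Every $5N$-admissible disorder has replica-symmetric marginals for $0<|h|\leq h_0$.
\end{enumerate}
\end{theorem}

In part (a), the mean squared magnetisation stays of order one however small the field is, whereas the replica-symmetric prediction is $O(h^2)$. We also obtain the exact worst case for the zero-field free energy $F_N=N^{-1}\E\log\cZ_J(0)$.

\begin{corollary}
Let $\beta<1$, $k/\log N\to\infty$ and $k/N\to0$. The largest value of $\limsup_NF_N$ over $k$-admissible disorders is
\[
\log2+\frac{\beta^2}4+\max_{r\in[0,1]}g_\beta(r).
\]
It equals the Gaussian value $\log2+\beta^2/4$ if and only if $\beta\leq\beta_*$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:norm}, $N^{-1}\log\cZ_J(0)$ is bounded in $L^2$. Proposition \ref{prop:tap} and \eqref{eq:upper} then give the upper bound. To attain it, apply Theorem \ref{thm:plant} with $\varepsilon=\varepsilon_N$ tending to zero so slowly that $c(\varepsilon_N)N\geq k$ and $C(\varepsilon_N)=o(N)$. This disorder is $k$-admissible by \eqref{eq:bounded}, and Proposition \ref{prop:tap} with \eqref{eq:lower} gives the matching lower bound.
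\end{proof}

\subsection{Proof of Theorem \ref{thm:plant}}

\subsubsection{Coupling of the matrix and the hidden vector}

Choose $\gamma\in(0,1/2)$ so that, with $n=\lceil\gamma N\rceil$, the $n$-th largest GOE eigenvalue is at least $2-\varepsilon/4$ w.h.p. Let $J_0$ be a GOE matrix and $G$ an $N\times n$ standard Gaussian matrix. The span of the top $n$ eigenvectors of $J_0$ and the column space of $G$ are both uniform subspaces. We couple $J_0$ and $G$ so that these subspaces coincide and the two matrices are independent given the common subspace.

Independently, let $u$ be uniform on the unit sphere of $\R^n$, and let $O$ be a Brownian motion on $SO(N)$ started at the identity. We evaluate it at the time for which $Ov$ has law $e^{\tau\Delta/(N-1)}\delta_v$ for each unit vector $v$. Here $\Delta$ is the spherical Laplacian and $\tau>0$ is a small constant. The law of $O$ is invariant under inversion and under orthogonal conjugation. The eigenvalue of $-\Delta/(N-1)$ on harmonics of degree $\ell$ is at least $\ell$, with equality for $\ell=1$. Thus $\E|Ov-v|^2\leq2\tau$, and the density of $Ov$ with respect to the uniform law is at most
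\[
\sum_{\ell\geq0}\binom{N+\ell-1}{\ell}e^{-\tau\ell}=(1-e^{-\tau})^{-N}=:e^{C_0N}.
\]

Set
\[
J=OJ_0O^\top,\qquad y=Gu,\qquad\hat y=y/|y|.
\]
Then $J\sim\Q$, the vector $y$ is standard Gaussian, and the law of $(J,y)$ is orthogonally invariant. Given $u$, the column space of $G$ is spanned by $y$ and $n-1$ independent Gaussian vectors. Hence $|y|$ is independent of $(J,\hat y)$.

We use the equivariant version of the conditional law of $J$ given $\hat y$. Let $\proba_0$ be its average over $\hat y=x/\sqrt N$, with $x$ uniform on $\{-1,1\}^N$.

\begin{lemma}\label{lem:planted}
The density $L=d\proba_0/d\Q$ is at most $e^{C_0N}$. If $\tau$ is small and $N$ is large, then $\max_xx^\top Jx\geq(2-\varepsilon/2)N$ with $\proba_0$-probability at least $1-\varepsilon/4$.
\end{lemma}
\begin{proof}
Let $v=O\hat y$. Since the law of $(J_0,\hat y)$ is orthogonally invariant, $(J,v)$ is independent of $O$. So $\hat y=O^{-1}v$ has conditional density at most $e^{C_0N}$ given $J$, and Bayes' formula gives the first claim. Next,
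\[
\hat y^\top J\hat y\geq v^\top Jv-2\|J\|_\op|v-\hat y|,
\]
and $v^\top Jv=\hat y^\top J_0\hat y\geq2-\varepsilon/4$ w.h.p. For small $\tau$, we get $\hat y^\top J\hat y\geq2-\varepsilon/2$ with probability at least $1-\varepsilon/4$. By invariance, conditioning on $\hat y$ does not change this probability.
\end{proof}

\subsubsection{The low-degree part of the planted density}

Let $\He_j$ be the monic Hermite polynomials, and let $\theta_j=\E\He_j(x_1)$ for a uniform sign $x_1$. Then $\sum_j\theta_jt^j/j!=e^{-t^2/2}\cosh t$, and the coefficients of this series are dominated by those of $e^{t^2}$. Therefore
\begin{equation}\label{eq:theta}
\theta_0=1,\qquad\theta_j=0\ \text{ if $j$ is odd or $j=2$},\qquad|\theta_{2d}|\leq\frac{(2d)!}{d!}.
\end{equation}
With multi-index notation, define
\[
\Phi_d(y)=\sum_{|\alpha|=2d}\frac{\theta_\alpha}{\alpha!}\He_\alpha(y),
\]
so that $\Phi_0=1$ and $\Phi_1=0$. By orthogonality, for every polynomial $P$ of degree at most $2D$,
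\begin{equation}\label{eq:reproduce}
\E\Big[P(y)\sum_{d\leq D}\Phi_d(y)\Big]=\E P(x).
\end{equation}
For a function $\Phi$ on $\R^N$, write $\overline\Phi(G)=\E_u\Phi(Gu)$. The following estimate is proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
There is $C=C(\gamma)$ such that, for all $d\geq2$ and all even $p\geq2$ with $dp\leq N$,
\[
\|\overline\Phi_d\|_p\leq\big(C(dp/N)^{1/4}\big)^d.
\]
\end{lemma}

We write $f^{\leq K}$ for the orthogonal projection of $f\in L^2(\Q)$ onto polynomials of degree at most $K$.

\begin{lemma}\label{lem:lowdeg}
For every $\delta\in(0,1)$ there is $c_0>0$ such that, for $K=\lfloor c_0N\rfloor$ and large $N$, some function $\Lambda(J)$ satisfies
\[
\|\Lambda-1\|_\infty\leq\delta\qquad\text{and}\qquad\|(L-\Lambda)^{\leq K}\|_2\leq e^{-K}.
\]
\end{lemma}
\begin{proof}
In this proof, constants $C$ depend only on $\gamma$. Put
\[
\Phi(y)=\Big(\frac{|y|^2}N\Big)^K\sum_{d\leq3K}\Phi_d(y).
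\]

We first show that $L$ and $\E[\overline\Phi\mid J]$ have the same projection onto degree at most $K$. The tensor $\E[J^{\otimes j}\mid\hat y]$ is invariant under the orthogonal maps fixing $\hat y$. By the first fundamental theorem of invariant theory, it is a linear combination of tensor products of copies of $\hat y$ and of the identity matrix, with permuted indices. By equivariance, the coefficients may be taken independent of $\hat y$. Thus, for a polynomial $f$ of degree at most $K$, we have $\E[f(J)\mid y]=P(\hat y)$ with $P$ an even polynomial of degree at most $2K$. Then $(|y|^2/N)^KP(\hat y)$ is a polynomial in $y$ of degree at most $2K$. Using \eqref{eq:reproduce}, the identity $|x|^2=N$, and the independence of $u$ from $(G,J)$, we get
\begin{equation}\label{eq:match}
\E[L(J)f(J)]=\E P(x/\sqrt N)=\E[\Phi(y)f(J)]=\E[\overline\Phi(G)f(J)].
\end{equation}

By \eqref{eq:reproduce} again, $\E[\Phi(y)P(y)]=\E P(x)$ for every $P$ of degree at most $4K$. Hence
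\[
\Phi=1+\sum_{d=2}^{2K}\Phi_d+\Psi,
\]
where $\Psi$ only has Hermite components of degree above $4K$.

We next bound $\overline\Psi$. By \eqref{eq:theta}, $\theta_{2d}^2/(2d)!\leq4^d$. With $t=\sqrt{K/N}\leq1/8$, it follows that
\[
\sum_{d\leq3K}\|\Phi_d\|_2^2\leq t^{-3K}\Big(1+\sum_{d\geq2}(4t)^d\Big)^N\leq e^{32K}(N/K)^{3K/2}.
\]
Also $\E(|y|^2/N)^{4K}\leq(1+8K/N)^{4K}$. H\"older's inequality and Gaussian hypercontractivity now give $\|\Phi\|_2^2\leq C^K(N/K)^{3K/2}$. If $u'$ is an independent copy of $u$, then given $u,u'$ the Gaussian vectors $Gu$ and $Gu'$ have correlation $u\cdot u'$. Expanding $\Psi$ in Hermite polynomials, we obtain, for small $c_0$,
\[
\|\overline\Psi\|_2^2\leq\E(u\cdot u')^{4K}\,\|\Psi\|_2^2\leq(4K/n)^{2K}\|\Phi\|_2^2\leq C^K(K/N)^{K/2}\leq e^{-4K}.
\]

Finally, for $2\leq d\leq2K$ take $p=2\lceil2K/d\rceil$, so that $4K\leq dp\leq8K$. Lemma \ref{lem:moments} gives $\|\overline\Phi_d\|_p\leq\rho^d$ with $\rho=C(8c_0)^{1/4}<1$. Therefore
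\[
\E\big[\overline\Phi_d^{\,2}\,\mathbf 1\{|\overline\Phi_d|>\rho^{d/2}\}\big]\leq\rho^{dp-d(p-2)/2}\leq\rho^{2K}.
\]
Define
\[
\Lambda=1+\sum_{d=2}^{2K}\E\big[\overline\Phi_d\,\mathbf 1\{|\overline\Phi_d|\leq\rho^{d/2}\}\,\big|\,J\big].
\]
For small $c_0$, we have $|\Lambda-1|\leq\sum_{d\geq2}\rho^{d/2}\leq\delta$, and \eqref{eq:match} gives $\|(L-\Lambda)^{\leq K}\|_2\leq2K\rho^K+e^{-2K}\leq e^{-K}$.
\end{proof}

\subsubsection{Proof of the theorem}

Apply Lemma \ref{lem:lowdeg} with $\delta=\varepsilon/8$, and let $L_1=1+(L-\Lambda)/(1+2\delta)$. For large $N$,
\begin{equation}\label{eq:L1}
L_1\geq\frac{L+\delta}{1+2\delta},\qquad\|(L_1-1)^{\leq K}\|_2\leq e^{-K},\qquad\|L_1-1\|_\infty\leq e^{(C_0+1)N}.
\end{equation}

\emph{Step 1: a finite alphabet.} Fix $\eta>0$ with $\varepsilon^2/(16\eta)\geq C_0+1$. For a scalar standard Gaussian $z$, let $a$ be binomial with parameters $M$ and $(1+\sin\omega z)/2$. Let $z'$ be a conditionally independent copy of $z$ given $a$. The pair $(z,z')$ is exchangeable. Estimating $z$ by $(2a/M-1)/\omega$ shows that
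\[
\E(z-z')^2=2\,\E\operatorname{Var}(z\mid a)\leq2\,\E\Big(z-\frac{\sin\omega z}\omega\Big)^2+\frac2{M\omega^2}\leq\eta,
\]
once $\omega$ is small and then $M$ is large. Apply this construction independently to each coordinate of $z\sim\Q$. This gives a reference law for three arrays $(z,a,z')$, to which expectations and norms refer in the rest of the proof.

Let $\mathcal F_k$ be the linear span of the functions of $a$ that depend on at most $k$ coordinates, and let $Uf=\E[f(a)\mid z]$. Fix a constant $R>1$ such that $R^K\geq e^{(C_0+1)N+K}$ for large $N$. Let $T_R$ multiply the Hermite component of degree $j$ by $R^j$.

In one coordinate, $Uf$ is a trigonometric polynomial, so its Hermite coefficients decay faster than exponentially. Thus $T_RU$ is a bounded operator from a space of dimension $M+1$ into $L^2$. It fixes constants and maps centred functions to centred functions. The orthogonal Hoeffding decomposition then gives the first of the bounds
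\[
\|T_RUf\|_2\leq B^k\|f\|_2,\qquad\|f\|_2\leq B^k\|f\|_1,\qquad f\in\mathcal F_k,
\]
where $B\geq1$ does not depend on $N$ or $k$. The second is the standard consequence of hypercontractivity on powers of a fixed finite probability space \cite[Section 10.3]{OD}.

\emph{Step 2: exact correction.} Split $Uf$ at Hermite degree $K$ and use \eqref{eq:L1}. If $k=\lfloor cN\rfloor$ with $c$ small, then for all $f\in\mathcal F_k$,
\[
|\E[(L_1(z)-1)f(a)]|\leq\big(e^{-K}+e^{(C_0+1)N}R^{-K}\big)B^{2k}\|f\|_1\leq e^{-K/2}\|f\|_1.
\]
By the Hahn-Banach theorem, there is a function $\chi(a)$ with $|\chi|\leq e^{-K/2}$ such that $\E[\chi f]=\E[(L_1-1)f]$ for all $f\in\mathcal F_k$. For large $N$, the weight $L_1(z)-\chi(a)$ lies between $L(z)/(1+2\delta)$ and $e^{(C_0+2)N}$. It has mean one, as $1\in\mathcal F_k$.

Let $\proba$ be the law of $z'$ after tilting the reference law by this weight. Its density with respect to $\Q$ is at most $e^{(C_0+2)N}$. If $\varphi$ is a bounded function of $k$ coordinates, then $f=\E[\varphi(z')\mid a]$ belongs to $\mathcal F_k$, and so
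\[
\E[(L_1-\chi)\varphi(z')]=\E[(L_1-\chi)f]=\E f=\E\varphi(z').
\]
Hence $\proba$ is $k$-wise Gaussian.

\emph{Step 3: the planted vector survives.} Let $J'$ be the matrix associated with $z'$. Under the reference law, the variables $z'_{ij}-z_{ij}$ are i.i.d., symmetric and sub-Gaussian, with variance at most $\eta$. For fixed $x$, the quantity $x^\top(J-J')x$ is a linear combination of them. The coefficients are $O(N^{-1/2})$ and their squares sum to $2N$. For fixed $t$, this gives
\[
\log\E e^{t\,x^\top(J-J')x}\leq t^2\eta N+O(1).
\]
Take $t=\varepsilon/(4\eta)$. The reference probability that $x^\top(J-J')x\geq\varepsilon N/2$ for some $x$ is then $O(2^Ne^{-(C_0+1)N})$. It remains $o(1)$ after tilting by $L\leq e^{C_0N}$. By Lemma \ref{lem:planted} and the lower bound on the weight, the event in the theorem has $\proba$-probability at least
\[
\frac{1-\varepsilon/4-o(1)}{1+\varepsilon/4}\geq1-\varepsilon.
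\]
Averaging $\proba$ over conjugations by signed permutation matrices preserves all these properties. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Failure above the threshold}

Let $\beta>\beta_*$, so that $g_0:=\max_rg_\beta(r)>0$. Take the disorder of Theorem \ref{thm:plant} with $\varepsilon=\min(g_0,1/2)$, coupled with $W$ as in \eqref{eq:bounded}. By Proposition \ref{prop:tap} and \eqref{eq:lower}, with probability at least $1/2-o(1)$,
\[
\log\cZ_J(0)\geq\cT(0)+Ng_0/2-o(N).
\]
Markov's inequality gives $\log\cZ_W(0)\leq\cT(0)+o(N)$. The field changes each logarithm by at most $|h|N$. So, for $|h|\leq g_0/16$ and with probability at least $1/2-o(1)$,
\[
\frac{Ng_0}4\leq\log\frac{\cZ_J(h\mathbf 1)}{\cZ_W(h\mathbf 1)}\leq\frac\beta2\thermal{\sigma^\top(J-W)\sigma}\leq\frac N2\|J-W\|_F\thermal{Q_{12}^2}^{1/2}.
\]
Here we used convexity in the couplings and the identity $\|\langle\sigma\sigma^\top\rangle\|_F^2=N^2\thermal{Q_{12}^2}$. By \eqref{eq:bounded} and Cauchy-Schwarz, there is $c_1>0$, independent of $h$, such that
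\begin{equation}\label{eq:bigoverlap}
\liminf_{N\to\infty}\E\thermal{Q_{12}^2}\geq c_1.
\end{equation}

It remains to rule out cancellation between different states in the one-spin marginals. We use a one-sided version of the random-field computation behind the Ghirlanda-Guerra identities \cite{GG}. By sign invariance of the disorder, we may replace the field by $h\xi$, where $\xi$ is an independent uniform sign vector. This changes neither $\E\thermal{Q_{12}^2}$ nor $\E\thermal{\sigma_1}^2$.

Let $m$ and $\Sigma$ be the Gibbs mean and covariance, and let $\partial_i$ denote differentiation in the $i$-th field. Since $\partial_i^2\log\cZ_J=1-m_i^2$,
\[
\partial_i\partial_j\Sigma_{ij}=\partial_j^2(1-m_i^2)=-2\Sigma_{ij}^2+4m_im_j\Sigma_{ij}.
\]
For $i\neq j$, the average of $\xi_i\xi_j\Sigma_{ij}$ over $(\xi_i,\xi_j)$ is one quarter of the integral of this expression over $[-|h|,|h|]^2$. The derivatives of the expression are bounded by an absolute constant. Hence, for $0<|h|\leq1$,
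\[
0\leq\E\,\xi^\top\Sigma\xi=h^2\,\E\big[-2\|\Sigma\|_F^2+4m^\top\Sigma m\big]+O(|h|^3N^2)+O(N).
\]
Moreover, $N^2\thermal{Q_{12}^2}=\|\Sigma\|_F^2+2m^\top\Sigma m+|m|^4$, and both $m^\top\Sigma m$ and $|m|^4$ are at most $N|m|^2$. We conclude that
\[
\E\thermal{Q_{12}^2}\leq5\,\E\thermal{\sigma_1}^2+O(|h|)+O\big(1/(Nh^2)\big).
\]
Together with \eqref{eq:bigoverlap} and \eqref{eq:qsmall}, this proves the first claim of (a), for $h_0$ and $c$ small enough. The second follows from $\E\thermal{\sigma_1}^2-q\leq2\,\E\|\proba_{N,1}(\cdot\mid J)-\mu_Z\|_{\rm TV}$. \qed

\subsubsection{Convergence of the marginals}

Let $\psi(m)=\cT(m)+h\sum_im_i$. We locate the replica-symmetric state with a polynomial version of Bolthausen's iteration \cite{Bol}.

\begin{lemma}\label{lem:amp}
Let $\beta<1$ and $h\neq0$. Assume that the disorder is $k$-wise Gaussian with $k\to\infty$, and that $\|J\|_\op\leq3$ w.h.p. Then there are random $m^*\in(-1,1)^N$ with $|\nabla\psi(m^*)|=o(\sqrt N)$ whose empirical law converges weakly, in probability, to the law of $\tanh(h+\beta\sqrt qZ)$.
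\end{lemma}
\begin{proof}
The function $\phi(s)=q^{-1/2}\tanh(h+\beta\sqrt q\,s)$ satisfies $\E\phi(Z)^2=1$, $\E\phi'(Z)=\beta(1-q)$ and $\E\phi'(Z)^2\leq\beta^2$. Let $f$ be a Hermite truncation of $\phi$ of high degree, rescaled so that $\E f(Z)^2=1$. Then $f$ is nonlinear and $\E f'(Z)^2<1$. With $b=\E f'(Z)$, $u_0=0$ and $u_1=\mathbf 1$, define
\[
\zeta_t=Ju_t-bu_{t-1},\qquad u_{t+1}=f(\zeta_t).
\]

For GOE matrices, state evolution holds for nonlinearities whose derivatives have polynomial growth; see \cite[Section 4]{Fan} and, for this form, \cite[Section 2.1]{WZF}. It states that the empirical law of the rows of $(\zeta_1,\dots,\zeta_t)$ converges almost surely, with all moments, to the law of a centred Gaussian vector $(Z_1,\dots,Z_t)$. The covariance is $\E Z_sZ_t=\E U_sU_t$, where $U_1=1$ and $U_{t+1}=f(Z_t)$. The non-degeneracy conditions hold by induction: if $(Z_1,\dots,Z_t)$ has a density, then $f(Z_t)$ is not in the linear span of $Z_1,\dots,Z_t,U_1,\dots,U_t$.

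Each empirical moment is a polynomial in $J$ whose degree is bounded independently of $N$. For such polynomials, convergence in $\Q$-probability implies convergence in $L^2(\Q)$, by hypercontractivity and the Paley-Zygmund inequality. Their means and variances are the same under a $k$-wise Gaussian law once $k$ is large. Thus the state evolution holds in probability for our disorder, for all continuous test functions of polynomial growth.

All the $Z_t$ have variance one. Let $\rho_t=\E Z_tZ_{t+1}$. The Hermite expansion of $f$ and the inequality $1-\rho^j\leq j(1-\rho)$ on $[-1,1]$ give $1-\rho_{t+1}\leq\E f'(Z)^2(1-\rho_t)$. Hence $\rho_t\to1$. The vector
\[
Jf(\zeta_t)-\zeta_t-bf(\zeta_t)=(\zeta_{t+1}-\zeta_t)-b(u_{t+1}-u_t)
\]
has norm at most $(2\sqrt{2(1-\rho_t)}+o(1))\sqrt N$. Now put $m^*=\sqrt q\,\phi(\zeta_t)$. Its empirical law has the required limit, and
\[
\nabla\psi(m^*)=\beta\sqrt q\,\big(J\phi(\zeta_t)-\zeta_t-\beta(1-|m^*|^2/N)\phi(\zeta_t)\big).
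\]
Since $\|J\|_\op\leq3$ w.h.p., this has norm at most any prescribed multiple of $\sqrt N$ w.h.p., provided that the degree of $f$ and then $t$ are large. A diagonal argument finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
By Lemma \ref{lem:norm}, we may work on the event $\|J\|_\op\leq2+\varepsilon$, where $\varepsilon\in(0,1)$ is small depending only on $\beta$. This determines $A$.

\emph{Step 1: zero field.} We claim that there is $\kappa=\kappa(\beta)>0$ such that, uniformly in $m$,
\begin{equation}\label{eq:zero}
\cT(m)\leq\cT(0)-\kappa|m|^2+o(N).
\end{equation}
In case (b), this follows from \eqref{eq:upper} and the definition of $\beta_*$.

In case (c), let $\beta'=(1+\beta)/2$ and $H=\frac{\beta'}2\sigma^\top J\sigma$. When $\|J\|_\op\leq3$ we have $|H|\leq3N/2$, so $|H|^j/j!\leq(3e/10)^j$ for $j\geq5N$. On this event, for large $N$,
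\[
e^H\leq2\cosh H\leq2+2\sum_{2j\leq5N}\frac{H^{2j}}{(2j)!}.
\]
The right side is nonnegative and has its Gaussian expectation, which is at most $4e^{\beta'^2N/4}$. Sum over $\sigma$, and apply Markov's inequality and Proposition \ref{prop:tap} at $\beta'$. With $r=|m|^2/N$, we get, uniformly in $m$,
\[
\frac{\beta'}2m^\top Jm\leq\sum_iI(m_i)+\frac{\beta'^2}4Nr(2-r)+o(N).
\]
Multiplying by $\beta/\beta'$ and using $I(t)\geq t^2/2$ gives \eqref{eq:zero} with $\kappa=(1-\beta/\beta')(1-\beta\beta')/2$.

\emph{Step 2: nonzero field.} Let $m^*$ be as in Lemma \ref{lem:amp}, and put $v=m-m^*$ and $q_N=|m^*|^2/N$. We claim that, for some constant $\kappa'>0$ and uniformly in $m$,
\begin{equation}\label{eq:growth}
\psi(m)\leq\psi(m^*)-\kappa'|v|^2+o(N).
\end{equation}
Direct expansion gives
\[
\psi(m)-\psi(m^*)=\nabla\psi(m^*)\cdot v+\frac\beta2v^\top Jv-\sum_iD_i-\frac{\beta^2}2(1-q_N)|v|^2+\frac{\beta^2}{4N}\big(|m|^2-|m^*|^2\big)^2,
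\]
where $D_i=I(m_i)-I(m_i^*)-I'(m_i^*)v_i$. Since $I(t)-t^2/2-t^4/12$ is convex,
\[
D_i\geq\frac{v_i^2}2+\frac{(m_i^2-m_i^{*2})^2}{12}.
\]
If $\beta<1/2$, the second term of this bound absorbs the last term of the expansion, by Cauchy-Schwarz. This proves \eqref{eq:growth} for all $h\neq0$, with $\kappa'=1/2-\beta-\varepsilon$.

For general $\beta$, fix a small $s>0$. If $|m|\leq s\sqrt N$, the expansion is at most
\[
o(N)+\Big(-\frac{(1-\beta)^2}2+\varepsilon+\frac{q_N}2+\frac{(s+\sqrt{q_N})^2}4\Big)|v|^2.
\]
By \eqref{eq:qsmall}, the bracket is at most $-(1-\beta)^2/4$ w.h.p.\ when $\varepsilon$, $s$ and $h_0$ are small. If $|m|>s\sqrt N$, we use \eqref{eq:zero} together with $|\cT(m^*)-\cT(0)|\leq3|m^*|^2$ to get
\[
\psi(m)-\psi(m^*)\leq(-\kappa s^2+3q+2|h|)N+o(N).
\]
After decreasing $h_0$, the coefficient of $N$ is at most $-\kappa s^2/2$. As $|v|^2\leq4N$, this proves \eqref{eq:growth}.

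\emph{Step 3: the Gibbs measure.} Proposition \ref{prop:tap} and \eqref{eq:growth} give, uniformly in $|w|\leq2\sqrt N$ and $|t|\leq1$,
\[
\log\thermal{e^{t\,w\cdot(\sigma-m^*)}}\leq t^2N/\kappa'+o(N).
\]
Use both signs of $t$, apply Jensen's inequality, and let $t\to0$ after $N\to\infty$. This yields
\[
\sup_{|w|\leq2\sqrt N}\thermal{|w\cdot(\sigma-m^*)|}=o(N).
\]
The choice $w=\thermal\sigma-m^*$ shows that $|\thermal\sigma-m^*|^2=o(N)$. Hence $\thermal{\sigma_{i_0}}$ converges in law to $\tanh(h+\beta\sqrt qZ)$. Finally,
\[
N(Q_{12}-q_N)=\sigma^{(2)}\cdot(\sigma^{(1)}-m^*)+m^*\cdot(\sigma^{(2)}-m^*),
\]
so $\thermal{|Q_{12}-q|}\to0$ in probability. Overlaps are bounded, and the result follows.
\end{proof}

\appendix

\section{Moments of the low-degree likelihood ratio}\label{app:moments}

Here we prove Lemma \ref{lem:moments}. Constants $C$ depend only on $\gamma$, and we write $D=dp\leq N$. For a polynomial $P$ in the entries of $G$, let $\wick{P}$ be obtained by replacing each monomial $G^\alpha$ with $\He_\alpha(G)$. We use the diagram formula \cite[Chapter 3]{Jan}: for monomials $P_1,\dots,P_s$, the expectation $\E\prod_l\wick{P_l}$ counts the pairings of their factors in which every pair consists of the same entry of $G$ taken from two different $P_l$. This number is nonnegative, and it can only increase when a monomial is split into several.

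\paragraph{Reduction to closed walks.} For a unit vector $u$, we have $\He_\alpha(Gu)=\wick{(Gu)^\alpha}$. Let $g$ be standard Gaussian in $\R^n$. On homogeneous polynomials of degree $2d$, averaging over $u$ is the same as averaging over $g/\sqrt n$ and multiplying by $\lambda_d=n^d/\E|g|^{2d}\leq1$. Given $G$, the vector $Gg/\sqrt n$ is Gaussian with covariance $S=GG^\top/n$. Expanding its moment generating function gives
\[
\overline\Phi_d=\lambda_d\sum_\Gamma w(\Gamma)\,\wick{S^\Gamma},\qquad
w(\Gamma)=\frac{\prod_i\theta_{\deg(i)}}{\Gamma!\,2^{\#\text{loops}}}.
\]
The sum is over multigraphs $\Gamma$ on $[N]$ with $d$ edges, loops allowed. The symbol $S^\Gamma$ is the product of $S_{ij}$ over the edges, and $\Gamma!$ is the product of the factorials of the edge multiplicities. We discard isolated vertices. By \eqref{eq:theta}, only graphs whose degrees have the form $2a_i\geq4$ contribute. The weight $w$ is multiplicative over connected components.

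Consider such a connected $\Gamma$ with $b=\sum_ia_i$ edges. By \eqref{eq:theta}, $|w(\Gamma)|\leq8^b\prod_i(a_i-1)!/\Gamma!$. Fix an Eulerian orientation and label the edges. By the BEST theorem, there are at least $\prod_i(a_i-1)!$ Euler circuits starting with a given edge. At most $\Gamma!$ of them share a vertex sequence. Thus $|w(\Gamma)|$ is at most $8^b$ times the number of closed walks with edge multiset $\Gamma$. Define
\[
Y_b={\sum_{i_1,\dots,i_b}}^{\!\!*}\ S_{i_1i_2}S_{i_2i_3}\cdots S_{i_bi_1},
\]
where the star means that every value which occurs among $i_1,\dots,i_b$ occurs at least twice. As a polynomial in $G$, the sum $\sum_\Gamma w(\Gamma)S^\Gamma$ is dominated coefficientwise, in absolute value, by $8^d\sum Y_{d_1}\cdots Y_{d_s}$. This last sum runs over the at most $2^d$ compositions of $d$ into parts of size at least two. By the diagram formula, it is therefore enough to prove that
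\begin{equation}\label{eq:walks}
\E\prod_{l=1}^s\wick{Y_{d_l}}\leq C^D(D/N)^{D/4}\qquad\text{whenever all } d_l\geq2\text{ and }\sum_ld_l=D.
\end{equation}

\paragraph{Connected pairings.} Expand $S=GG^\top/n$. The $l$-th walk then has $d_l$ row indices, $d_l$ column indices and $2d_l$ factors. A pairing of the factors induces a graph on the walks. Grouping pairings by its connected components gives
\begin{equation}\label{eq:cluster}
\E\prod_{l=1}^s\wick{Y_{d_l}}=\sum_{\Pi}\prod_{B\in\Pi}\kappa_B,
\end{equation}
where $\Pi$ runs over the partitions of $[s]$ without singletons. To describe $\kappa_B$, put $j=|B|$ and $b=\sum_{l\in B}d_l\geq2j$. Then $n^b\kappa_B$ is the number of \emph{configurations}. A configuration consists of a pairing that connects the walks of $B$ and has no pair inside a walk, together with values of the indices that respect the pairing and the star condition.

Suppose that a configuration has $r$ distinct row values and $t$ distinct column values. Every value occurs in at least two walks, so $t\leq b/2$ and, by the star condition, $r\leq b/4$. The $l$-th walk has at most $d_l/2$ distinct row values. By connectedness, the walks can be ordered so that each one after the first shares a row value with an earlier one. Hence also $r\leq b/2-(j-1)$, and
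\[
b-r-t\geq\ell:=\max(b/4,\,j-1).
\]

Let $\mathcal N_{r,t}$ be the number of such configurations up to renaming of the row values and of the column values, when the supply of values is unlimited. Since $\gamma N\leq n\leq N$ and $b\leq N$,
\begin{equation}\label{eq:scale}
\kappa_B\leq\gamma^{-b}\sum_{r,t}\mathcal N_{r,t}N^{r+t-b}\leq\gamma^{-b}\Big(\frac bN\Big)^\ell b^{-b}\sum_{r,t}\mathcal N_{r,t}b^{r+t}.
\end{equation}
For $r\leq b$ we have $b^r\leq e^b\,b(b-1)\cdots(b-r+1)$. So the last sum is at most $e^{2b}$ times the number of configurations for a $b\times b$ Gaussian matrix $\tilde G$. At this smaller size, a crude count suffices.

Drop the star condition. Each connecting pairing contains $j-1$ pairs which form a spanning tree on the walks. These can be chosen in at most $\binom{2b}{2j-2}(2j-3)!!\leq4^bb^{j-1}$ ways. Deleting a pair of factors from two different walks and identifying their indices merges the two traces, since
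\[
\sum_{i,\mu}\big((\tilde G\tilde G^\top)^{a-1}\tilde G\big)_{i\mu}\big((\tilde G\tilde G^\top)^{a'-1}\tilde G\big)_{i\mu}=\Tr(\tilde G\tilde G^\top)^{a+a'-1}.
\]
After these $j-1$ mergers, allow arbitrary pairings of the remaining factors. By Wick's formula, the resulting count is
\[
\E\Tr(\tilde G\tilde G^\top)^{b-j+1}\leq b\,\E\|\tilde G\|_\op^{2(b-j+1)}\leq b\,(Cb)^{b-j+1}.
\]
The last sum in \eqref{eq:scale} is thus at most $C^bb^b$. As $b\leq D\leq N$, we conclude that
\[
\kappa_B\leq C^b(b/N)^\ell\leq C^b(D/N)^{b/4}(b/D)^{j-1}.
\]

\paragraph{Summing over partitions.} Put $x_l=d_l/D$, so that $\sum_lx_l=1$. By the weighted Cayley formula, $(b/D)^{j-1}=(\sum_{l\in B}x_l)^{|B|-1}$ is the sum, over rooted trees on $B$, of the product of $x_{\mathrm{parent}(v)}$ over the non-root vertices $v$. A rooted forest on $[s]$ is specified by giving each vertex either a parent or none. Therefore
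\[
\sum_\Pi\prod_{B\in\Pi}\Big(\sum_{l\in B}x_l\Big)^{|B|-1}\leq\Big(1+\sum_lx_l\Big)^s=2^s\leq2^D.
\]
Inserting these bounds in \eqref{eq:cluster} proves \eqref{eq:walks}, and with it Lemma \ref{lem:moments}. \qed

\section{Proof of Proposition \ref{prop:tap}}\label{app:tap}

We use an idea of Subag \cite{Sub}, developed for Ising spins by Chen, Panchenko and Subag \cite{CPS}: the free energy of nearly orthogonal fluctuations around $m$ concentrates well enough to be controlled for all $m$ at once. We impose orthogonality through a Frobenius norm constraint, which also makes this free energy stable under \eqref{eq:transport}.

Let $\mathcal M=(N^{-1}\mathbb Z\cap(-1,1))^N$, and fix a large constant $M$. For $m\in\mathcal M$, write $w=\sigma-m$ and let $\pi_m$ be the product measure with mean $m$. Let $\mathcal P_m$ be the set of probability measures $\nu$ on $\{-1,1\}^N$ with $\|\E_\nu ww^\top\|_F^2\leq MN$. It contains $\pi_m$. With $\mathcal S$ the Shannon entropy, define
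\[
X_m(J)=\max_{\nu\in\mathcal P_m}\Big\{\frac\beta2\E_\nu w^\top Jw+\mathcal S(\nu)\Big\}.
\]
This function is $\sqrt{MN}$-Lipschitz in the Frobenius norm, and hence $\sqrt{2M}$-Lipschitz in $z$.

\begin{lemma}\label{lem:onsager}
If $\beta<1$, $M\geq M_0(\beta)$ and \eqref{eq:transport} holds, then $\max_{m\in\mathcal M}|X_m(J)-\Omega(m)|=o(N)$.
\end{lemma}
\begin{proof}
By the Lipschitz bound and \eqref{eq:transport}, it suffices to treat the GOE matrix $W$. For $\nu\in\mathcal P_m$ and $a\in\R^N$,
\begin{equation}\label{eq:linear}
\E_\nu(a\cdot w)^2\leq|a|^2\sqrt{MN}.
\end{equation}
We also have the identities
\[
|w|^2=N-|m|^2-2m\cdot w,\qquad\log\pi_m(\sigma)=-\sum_i\big(\log2-I(m_i)\big)+\sum_iw_iI'(m_i),
\]
and $|I'(m_i)|=O(\log N)$ on $\mathcal M$. Set $Y(\sigma)=\frac\beta2w^\top Ww-\frac{\beta^2}{4N}|w|^4$. By \eqref{eq:linear}, uniformly in $m$,
\begin{equation}\label{eq:Xm}
X_m(W)=\Omega(m)+\max_{\nu\in\mathcal P_m}\{\E_\nu Y-\mathrm{KL}(\nu\|\pi_m)\}+O(N^{3/4}\log N).
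\end{equation}
Since $\E e^{Y(\sigma)}=1$, the maximum is at most $\log\E_{\pi_m}e^Y\leq\log2$ with probability at least $1/2$.

For a lower bound, let $\mathcal E=\{\sigma:|w|^2\leq N/\beta\}$ and $V=\E_{\pi_m}[\mathbf 1_{\mathcal E}e^Y]$. Under $\pi_m$, the variable $|w|^2$ has mean at most $N$ and variance at most $4N$. So $\E V=\pi_m(\mathcal E)\geq1/2$ for large $N$. For two configurations $\sigma,\sigma'$, put $\rho=(w\cdot w')^2/N$. Then $\E e^{Y(\sigma)+Y(\sigma')}=e^{\beta^2\rho/2}$. For fixed $\sigma'\in\mathcal E$ and $\sigma\sim\pi_m$, Hoeffding's lemma shows that $w\cdot w'/\sqrt N$ is sub-Gaussian with variance proxy $1/\beta<1/\beta^2$. Hence the measure $\nu=\mathbf 1_{\mathcal E}e^Y\pi_m/V$ satisfies
\[
\E\Big[V^2\Big(1+\frac1N\|\E_\nu ww^\top\|_F^2\Big)\Big]=\E_{\pi_m\otimes\pi_m}\big[\mathbf 1_{\mathcal E\times\mathcal E}(1+\rho)e^{\beta^2\rho/2}\big]\leq C(\beta).
\]
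By the Paley-Zygmund and Markov inequalities, if $M\geq M_0(\beta)$, then $V\geq1/4$ and $\nu\in\mathcal P_m$ with probability at least some $c(\beta)>0$. On this event, the maximum in \eqref{eq:Xm} is at least $\log V\geq-\log4$.

By Gaussian concentration, $X_m(W)$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(4M)}$. The two bounds above thus force $\E X_m(W)=\Omega(m)+O(N^{3/4}\log N)$. Taking $t=N^{3/4}$ and a union bound over the at most $(2N)^N$ points of $\mathcal M$ proves the lemma.
\end{proof}

We now work on the event $\|J\|_\op\leq3$, with $|y|\leq B\sqrt N$. Write
\[
\mathcal G(\nu)=\E_\nu\Big[\frac\beta2\sigma^\top J\sigma+y\cdot\sigma\Big]+\mathcal S(\nu),
\]
so that $\log\cZ_J(y)=\max_\nu\mathcal G(\nu)$. Substitute $\sigma=m+w$. For $\nu\in\mathcal P_m$, the term linear in $w$ contributes $O(N^{3/4})$ by \eqref{eq:linear}. Lemma \ref{lem:onsager} therefore gives, uniformly in $m\in\mathcal M$ and $y$,
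\begin{equation}\label{eq:restricted}
\max_{\nu\in\mathcal P_m}\mathcal G(\nu)=\cT(m)+y\cdot m+o(N).
\end{equation}
Rounding a point of $[-1,1]^N$ to $\mathcal M$ changes $\cT(m)+y\cdot m$ by $O(\log N)$. This proves the lower bound on $\log\cZ_J(y)$.

For the upper bound, let $a\in\R^N$ maximise $\log\cZ_J(y+a)-M|a|^2/4$. Let $\nu$ be the Gibbs measure with field $y+a$, with mean $\bar m$ and covariance $\Sigma$. The optimality conditions give $a=2\bar m/M$ and $\|\Sigma\|_\op\leq M/2$. Thus $\|\Sigma\|_F^2\leq(M/2)\Tr\Sigma\leq MN/2$. Choose $m\in\mathcal M$ with $|m-\bar m|^2\leq1/N$. Then $\nu\in\mathcal P_m$ for large $N$, and
\[
\log\cZ_J(y)\leq\log\cZ_J(y+a)=\mathcal G(\nu)+a\cdot\bar m\leq\mathcal G(\nu)+\frac{2N}M.
\]
Applying \eqref{eq:restricted} and letting $M\to\infty$ after $N\to\infty$ proves Proposition \ref{prop:tap}. \qed

\end{document}
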